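# Pseudo-Synchronization Can Beat Local SGD: The Optimal Rate of PALSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Asynchronous Local SGD (PALSGD) replaces each local gradient step, with probability $p$, by a move toward the last global model. For smooth, strongly convex losses, Naganuma et al. (2025) proved the rate $\tilde O\big(\frac{\sigma^2}{\mu KT}+\frac{\kappa H^2\sigma^2}{\mu T^2}\big)$ with $K$ workers, $T$ steps and synchronization interval $H$. This is weaker than the best rate for Local SGD, which has $H$ in place of $H^2$. We keep their algorithm and assumptions and change only the step sizes, mixing rates and output weights. Apart from exponentially decaying terms, we obtain
$$O\Big(\frac{\sigma^2}{\mu KT}+\min\Big\{\frac{\kappa H\sigma^2}{\mu T^2},\ \frac{\sigma^2}{p^2\mu KT}\Big\}\Big).$$
We also prove a matching lower bound, including the dependence on $p$, for time-varying schedules under mild conditions. For fixed $p$, PALSGD attains linear speedup in $O(\kappa\log K)$ rounds. Local SGD needs $\Omega(\min\{\kappa K,\,T/\log T\})$ rounds, even with time-varying step sizes. The gain requires mixing steps that overshoot the global model.

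## 1 Introduction

Local SGD (Stich, 2018) saves communication by averaging the workers' models only once every $H$ steps. Between averages the models drift apart, which biases their gradients. PALSGD (Naganuma et al., 2025) was designed to limit this drift: at random times, a worker mixes its model with its stored copy of the global model.

The main theorem of that paper treats SGD as the inner optimizer and plain averaging as the outer one. It provides step sizes $\alpha_t$, mixing rates $\eta_t$ and output weights for which the error is
$$\tilde O\Big(\frac{LHD^2}{p}e^{-cpT/(\kappa H)}+\frac{\sigma^2}{\mu KT}+\frac{\kappa H^2\sigma^2}{\mu T^2}\Big),\tag{1}$$
where $D$ bounds the initial distance to the optimum. Local SGD has a better guarantee, so (1) leaves open whether pseudo-synchronization helps at all. We answer this by optimizing over the same three sequences.

- **A faster rate.** We cap the drift term at $\sigma^2/(p^2\mu KT)$, whatever the value of $H$. We also replace $H^2$ by $H$, remove the logarithms, and make the initial error decay as $e^{-cT/\kappa}$ (Theorem 2).
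- **A matching lower bound.** The resulting stochastic error is optimal among time-varying schedules, under the conditions of Theorem 1 (Theorem 4).
- **A separation from Local SGD.** Unless $H$ is small, schedules without overshooting steps must pay $\kappa H\sigma^2/(\mu T^2)$. These include Local SGD and the mixing rates behind (1), for which we prove this sharp drift term (Theorems 3 and 4).

## 2 Background

A method has *linear speedup* if its error is $O(\sigma^2/(\mu KT))$, the statistical limit for $KT$ samples. The table compares the number of rounds $R=T/H$ that this takes. Here $p$ is fixed, $K$ is large, $\Lambda=\ln(L\mu D^2KT/\sigma^2)$, and $T$ is at least a constant times $\kappa\Lambda$.

| Method | Outer step | Rounds |
|---|---|---|
| PALSGD, bound (1) | averaging | $\tilde O(\sqrt{\kappa KT})$ |
| Local SGD (Khaled et al., 2020; Koloskova et al., 2020) | averaging | $\tilde O(\kappa K)$ |
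| Minibatch SGD | gradient step | $O(\kappa\Lambda)$ |
| Accelerated minibatch SGD (Woodworth and Srebro, 2021) | momentum | $O(\sqrt\kappa\,\Lambda)$ |
| **Local SGD, or PALSGD without overshoot (Theorem 4)** | averaging | $\Omega(\min\{\kappa K,T/\log T\})$ |
| **PALSGD (Theorem 2)** | averaging | $O(\kappa\log K)$ |

Unlike the two minibatch counts, the last one does not grow with $T$ or $D$.

## 3 Preliminaries

The goal is to minimize $F(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)$. Its minimizer is $x^*$ and its minimum is $F^*$. Throughout, $0<p\le\frac12$ and $T=RH$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

### 3.1 The PALSGD Iteration

Round $r\in\{0,\dots,R-1\}$ consists of the times $I_r=\{rH,\dots,(r+1)H-1\}$. Every worker starts it at the global model $x_r$. (This reset is used in the text and proof of Naganuma et al., although their pseudocode omits it.) Set
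$$\gamma_t=\frac{\alpha_t}{1-p},\qquad \beta_t=\frac{\alpha_t\eta_t}{p}.$$
At time $t\in I_r$, worker $k$ draws a coin $b_{k,t}\sim\mathrm{Bernoulli}(p)$ and a sample $\xi_{k,t}$, all independently. It then updates
$$x_{k,t+1}=\begin{cases}x_{k,t}-\beta_t(x_{k,t}-x_r)&\text{if }b_{k,t}=1,\\ x_{k,t}-\gamma_t\nabla f(x_{k,t},\xi_{k,t})&\text{if }b_{k,t}=0.\end{cases}$$
The average of the final local models is $x_{r+1}$. The output is $\hat x=\sum_{r=0}^Rw_rx_r$ for a probability vector $w$.

The output in (1) has $w_R=0$. For $R\ge3$, running our schedules for $R-1$ rounds gives that form and changes only constants.

### 3.2 Schedules

A *schedule* is a deterministic choice of $\gamma_t\ge0$, $\beta_t\ge0$ and $w$. Local SGD with randomly skipped steps is the case $\beta_t\equiv0$. We use three properties.

- A schedule is **admissible** if $\gamma_t\le1/(2\mu)$ for all $t$. For $\kappa\ge4$, this allows every step up to the usual stability limit $2/L$. Mixing rates are unrestricted.
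- A schedule is **monotone** if every round, started at $y=1$ on the noiseless loss $\mu y^2$, ends with an expected global model in $[0,1]$.
- Step $t$ **overshoots** if $p\beta_t+2\mu\alpha_t>1$. In an admissible schedule, a step with $\beta_t\le1$ never overshoots.

## 4 Related Work

### 4.1 Local SGD and Its Lower Bounds

The drift term $\tilde O(\kappa H\sigma^2/(\mu T^2))$ for Local SGD appears in Khaled et al. (2020), Koloskova et al. (2020) and Woodworth et al. (2020a). Spiridonoff et al. (2020) obtain linear speedup with a number of rounds proportional to $K$, using growing intervals.

Woodworth et al. (2020a) and Glasgow et al. (2022) prove lower bounds for constant step sizes. The latter is tight for convex objectives and remains the reference result for identical data (Patel et al., 2026). Yun et al. (2022) treat constant steps with shuffling. Our lower bound allows varying steps, weighted outputs and arbitrary mixing rates.

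### 4.2 Mixing and Extrapolation

The pull toward a global model goes back to elastic averaging (Zhang et al., 2015), and its randomized form to Hanzely and Richtárik (2020).

It is well known that short local steps followed by a long *server* step reduce drift and approach minibatch SGD (Karimireddy et al., 2020; Woodworth et al., 2020b; Charles and Konečný, 2020; Khaled et al., 2025). Our upper bound rests on that idea. We show that random pseudo-synchronization can produce the extrapolation while the server only averages, and we determine the variance that this must cost.

### 4.3 Other Algorithms

Woodworth et al. (2021) study the minimax rate over all methods for general stochastic oracles. When samples are smooth, methods that evaluate several gradients per sample can use fewer rounds (Lee et al., 2017; Dahan et al., 2026). PALSGD evaluates one gradient per sample.

### 4.4 Proof Techniques

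Inequality (6) is the perturbed strong convexity of Karimireddy et al. (2020), and Lemma 3 adapts the two-stage step sizes of Stich (2019). Lemma 2(b) combines the suffix averages of Shamir and Zhang (2013) with the linear decay of Zamani and Glineur (2023). Attia et al. (2025) and Garrigos et al. (2025) give related last-iterate bounds.

Our hard instance hides its minimizer in a thin region, in the spirit of the wall function of Bubeck et al. (2019). It also uses the familiar device of a dimension so large that all samples are likely to be orthogonal.

## 5 Proposed Method: Overshooting Mixing Rates

### 5.1 Extrapolation by Two Reflections

Let $u=x_{k,t}-x_r$ be a worker's displacement. A step with $\gamma_t=0$ multiplies $u$ by $1-\beta_tb_{k,t}$. For $A\ge1$ and $\beta=(1+\sqrt A)/p$,
$$\mathbb E[1-\beta b]=-\sqrt A,\qquad \mathbb E[(1-\beta b)^2]=A+\beta^2p(1-p)\le 4A/p.\tag{2}$$
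Two such steps multiply $u$ by $A$ on average. The preceding gradient steps can therefore be $A$ times shorter, which divides the drift term by $A^2$. The variance grows by a factor $O(p^{-2})$, independently of $A$.

### 5.2 Structured Rounds

Number the steps of a round $0,\dots,H-1$. A *structured round* has two parts.

1. The first $n$ steps share one step size $\alpha$. Their mixing coefficients satisfy $\beta_t\in[0,1]$ and $\sum_{t<n}p\beta_t\le\frac12$.
2. The remaining *closing* steps have $\gamma_t=0$. They multiply the displacement by a random factor $M$, independent of the first part. We require $A:=\mathbb EM\ge1$ and set $\nu=\mathbb EM^2/A^2$.

Let $\tau_t=\prod_{t<j<n}(1-p\beta_j)\in[\frac12,1]$. The *effective step* of the round is
$$h=A\alpha\sum_{t<n}\tau_t,\qquad\text{so that}\qquad \alpha\le\frac{2h}{An}.\tag{3}$$
We use three kinds of structured round.

| Round | $n$ | Closing $\beta_t$ | $A$ | $\nu$ |
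|---|---|---|---|---|
| plain | $H$ | none | $1$ | $1$ |
| single-step | $1$ | $0$ | $1$ | $1$ |
| reflected | $H-2$ | $(1+K^{1/4})/p$ | $\sqrt K$ | $\le16/p^2$ |

### 5.3 The Full Schedule

The first $\lfloor R/2\rfloor$ rounds are a warm-up without mixing, which removes the initial error. If $R\ge6000\kappa$, the other rounds are structured rounds of whichever kind gives the best bound. Otherwise they use linearly decaying steps. A small final perturbation makes every $\alpha_t$ and $\eta_t$ positive and finite, as the original algorithm requires.

## 6 Theoretical Results

We work under the assumptions of Naganuma et al. and write $\kappa=L/\mu$.

**Assumption 1 (Smoothness).** Every $f(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** Every $f(\cdot,\xi)$ is $\mu$-strongly convex.

**Assumption 3 (Identical data).** All workers sample independently from $\mathcal D$.

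**Assumption 4 (Noise at the optimum).** $\mathbb E\|\nabla f(x^*,\xi)\|^2\le\sigma^2$.

For a given schedule, let $\mathrm{Err}$ be the supremum of $\mathbb EF(\hat x)-F^*$ over all such problems, in any dimension, with $\|x_0-x^*\|\le D$. Our upper bounds also hold if the samples are merely convex and only $F$ is $\mu$-strongly convex.

**Theorem 1 (Optimal rate of PALSGD).** *Let $\kappa\ge4$, $\sigma>0$, $D^2\ge\sigma^2/(\mu^2T)$ and $H\ge p^{-2}\ln(2R)$. Suppose that $R\ge C\kappa\ln(2K)$ and $T\ge C\kappa\Lambda$. Then, over admissible monotone schedules,*
$$\inf\mathrm{Err}=\Theta\Big(\frac{\sigma^2}{\mu KT}+\min\Big\{\frac{\kappa H\sigma^2}{\mu T^2},\ \frac{\sigma^2}{p^2\mu KT}\Big\}\Big).$$

The conditions on $R$ and $T$ make the exponential terms negligible. The other conditions are needed only for the lower bound. Appendix A gives bounds for all $H$ and all $R\ge2$.

The first entry of the minimum is the drift term of Local SGD. The second is smaller exactly when $R<p^2\kappa K$. For example, fix $p$ and $\kappa$, take $R$ of order $\kappa\log K$, and let $H$ be large. Then PALSGD has error of order $\sigma^2/(\mu KT)$. By Theorem 4, Local SGD has error at least of order $\sigma^2/(\mu T\log K)$.

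## 7 Discussion and Conclusion

**Summary of Contributions.** We determined the best stochastic error that PALSGD can attain with SGD and averaging, in the regime of Theorem 1. Mixing by convex combinations leaves the worst-case drift of Local SGD unchanged. Two overshooting steps per round remove it, at a variance cost of order $p^{-2}$ that monotone schedules cannot avoid.

**Limitations and Future Work.** First, optimality is within PALSGD with an averaging outer step. Server momentum or sample reuse gives a better dependence of the round count on $\kappa$.

Second, the lower bound does not match the exponential terms. It also loses at most a factor $\ln(2R)$ when $H<p^{-2}\ln(2R)$, and at most a factor $1/p$ for non-monotone schedules.

Third, the hard instance is high-dimensional, and the gain requires $p^2K$ to be large. We have not tested the schedules on neural networks.

## References

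- Attia, Schliserman, Sherman, Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. NeurIPS.
- Charles, Konečný (2020). On the outsized importance of learning rates in local update methods. arXiv:2007.00878.
- Dahan, Hamoud, Reshef, Jaggi, Levy (2026). Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128.
- Garrigos, Cortild, Ketels, Peypouquet (2025). Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122.
- Glasgow, Yuan, Ma (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS.
- Hanzely, Richtárik (2020). Federated learning of a mixture of global and local models. arXiv:2002.05516.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
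- Khaled, Mishchenko, Richtárik (2020). Tighter theory for Local SGD on identical and heterogeneous data. AISTATS.
- Khaled et al. (2025). Understanding outer optimizers in Local SGD. arXiv:2509.10439.
- Koloskova et al. (2020). A unified theory of decentralized SGD with changing topology and local updates. ICML.
- Lee, Lin, Ma, Yang (2017). Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR.
- Naganuma et al. (2025). Pseudo-Asynchronous Local SGD: Robust and efficient data-parallel training. TMLR; arXiv:2504.18454.
- Patel et al. (2026). What's in a smoothness constant? arXiv:2607.14731.
- Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.
- Spiridonoff, Olshevsky, Paschalidis (2020). Local SGD with a communication overhead depending only on the number of workers. arXiv:2006.02582.
- Stich (2018). Local SGD converges fast and communicates little. arXiv:1805.09767.
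- Stich (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
- Woodworth et al. (2020a). Is Local SGD better than minibatch SGD? ICML.
- Woodworth, Patel, Srebro (2020b). Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT.
- Woodworth, Srebro (2021). An even more optimal stochastic optimization algorithm. NeurIPS.
- Yun, Rajput, Sra (2022). Minibatch vs Local SGD with shuffling. ICLR.
- Zamani, Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
- Zhang, Choromanska, LeCun (2015). Deep learning with elastic averaging SGD. NeurIPS.

## Appendix A: Missing Proofs

### A.1 Main Results

**Theorem 2 (Upper bound).** *For all $K,H\ge1$ and $R\ge2$, there is an admissible monotone schedule with $\alpha_t,\eta_t>0$, chosen without knowledge of $D$ or $\sigma$, such that*
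$$\mathrm{Err}\lesssim LD^2e^{-cT/\kappa}+\frac{\sigma^2}{\mu T}\Big(\frac1K+\min\Big\{1,\ \frac\kappa R,\ e^{-cR/\kappa}+\frac{\min\{H,p^{-2}\}}K\Big\}\Big).$$

**Theorem 3 (Prescribed mixing).** *Fix any $\beta_t\in[0,1]$ with $\sum_{t\in I_r}p\beta_t\le\frac12$ for all $r$. This includes the choice $\alpha_t\eta_t=p/(2H)$ behind (1). If $R\ge2500\kappa$, there are step sizes and weights with*
$$\mathrm{Err}\lesssim\mu D^2e^{-cT/(\kappa H)}+\frac{\sigma^2}{\mu KT}+\frac{\kappa(H-1)\sigma^2}{\mu T^2}.$$

**Theorem 4 (Lower bound).** *Let $\kappa\ge4$, $\sigma>0$ and $D^2\ge\sigma^2/(\mu^2T)$. Every admissible schedule satisfies*
$$\mathrm{Err}\ge\frac{c\,\sigma^2}{\mu T}\Big(\frac1K+\min\Big\{1,\ \frac\kappa R,\ \frac H{K\ln(2R)},\ \frac\Pi K\Big\}\Big).$$
*Here $\Pi=\infty$ if no step overshoots. Otherwise $\Pi=p^{-2}$ if the schedule is monotone, and $\Pi=p^{-1}$ if it is not. The case $\Pi=\infty$ also holds for $p=0$ and $\beta_t\equiv0$, which is ordinary Local SGD.*

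Section A.2 fixes notation and Section A.3 states the lemmas. The theorems are derived in Section A.4, and the lemmas are proved in Section A.5.

### A.2 Basic Definitions

**Standard inequalities.** Write $e(x)=F(x)-F^*$. Convexity and smoothness of the samples give
$$\|\nabla F(x)\|^2\le2Le(x),\qquad \mathbb E\|\nabla f(x,\xi)\|^2\le4Le(x)+2\sigma^2,\tag{4}$$
$$\mathbb E\|\nabla f(x+u,\xi)-\nabla f(x,\xi)\|^2\le L\langle\nabla F(x+u)-\nabla F(x),u\rangle.\tag{5}$$
Apply strong convexity between $x+u$ and $x^*$, and smoothness between $x+u$ and $x$. Together with $\|x+u-x^*\|^2\ge\frac12\|x-x^*\|^2-\|u\|^2$, this gives
$$\langle\nabla F(x+u),x-x^*\rangle\ge e(x)+\tfrac\mu4\|x-x^*\|^2-L\|u\|^2.\tag{6}$$

**Response coefficients.** Let $\lambda=2\mu$. For $t\in I_r$, define
$$m_{k,t}=1-\beta_tb_{k,t}-\lambda\gamma_t(1-b_{k,t}),\qquad \bar m_t=\mathbb Em_{k,t}=1-p\beta_t-\lambda\alpha_t,\qquad \pi_t=\prod_{j\in I_r,\,j>t}\bar m_j.$$
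Step $t$ overshoots exactly when $\bar m_t<0$. Let $\mathcal T_0,\mathcal T_1,\mathcal T_2$ contain the times that are followed, within their round, by zero, one, and at least two overshooting steps respectively.

Let $\Theta_r$ be the random global model that round $r$ produces from $y=1$ on the noiseless loss $\lambda y^2/2$. On this loss the mean displacement obeys $\bar u_{t+1}=\bar m_t\bar u_t-\lambda\alpha_t$. Hence
$$\theta_r:=\mathbb E\Theta_r=1-\lambda\sum_{t\in I_r}\alpha_t\pi_t.\tag{7}$$
Put $W_R=w_R$ and $W_r=w_r+\Theta_rW_{r+1}$. By independence of the rounds, the means $\rho_r=\mathbb EW_r$ satisfy $\rho_r=w_r+\theta_r\rho_{r+1}$. For $t\in I_r$, define
$$G_{k,t}=\gamma_t(1-b_{k,t})\Big(\prod_{j\in I_r,\,j>t}m_{k,j}\Big)W_{r+1},\qquad g_t=\mathbb EG_{k,t}=\alpha_t\pi_t\rho_{r+1}.$$
The factors of $G_{k,t}$ are independent and involve only coins at times $\ge t$. Finally, let
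$$V=\lambda^2T\sum_t\mathbb EG_{1,t}^2.$$

**The hard instance.** Set
$$\ell=\min\{L/2,\lambda R\},\qquad s=\frac{\sigma}{200\lambda R\sqrt H},\qquad \Delta=\ell s^2,\qquad Y=\sqrt{\Delta/\lambda}.$$
Then
$$\Delta=\frac{\sigma^2}{8\cdot10^4\,\mu T}\min\Big\{1,\frac\kappa{4R}\Big\}.\tag{8}$$
Let $d'=20R(KT)^2$. For $(y,z)\in\mathbb R\times\mathbb R^{d'}$, define
$$F(y,z)=\frac\lambda2y^2+\frac\ell2\|z\|^2-\frac\Delta{20}\tanh\Big(\frac yY\Big)\Big(1-\frac{\|z\|^2}{s^2}\Big)_+^2.\tag{9}$$
The sample loss is $F(y,z)+\langle\xi,z\rangle$. The vector $\xi$ has a single nonzero entry, equal to $\pm\sigma$, with uniformly random position and sign. The initial point is $0$. The last term of (9) shifts the minimizer, but it affects gradients only inside the tube $\|z\|<s$.

### A.3 Main Technical Lemmas

The first three lemmas give the upper bounds. In Lemmas 1 and 2, $d_r=\mathbb E\|x_r-x^*\|^2$ and $e_r=\mathbb Ee(x_r)$.

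**Lemma 1.** *A structured round with $\nu\le K$ and $h\le1/(200L)$ satisfies*
$$d_{r+1}\le\Big(1-\frac{\mu h}2\Big)d_r-he_r+\frac{64\nu\sigma^2}{Kn}h^2+\frac{192L(n-1)\sigma^2}{A^2n^2}h^3.$$

**Lemma 2.** *Consider a round without mixing, and let $v_0,\dots,v_H$ be one worker's iterates.*

*(a) If $\alpha_t\le1/(8L)$, then*
$$\mathbb E\|v_{t+1}-x^*\|^2\le(1-\mu\alpha_t)\mathbb E\|v_t-x^*\|^2-\alpha_t\mathbb Ee(v_t)+4\alpha_t^2\sigma^2.$$

*(b) If $\alpha_t=\alpha\frac{H+1-t}{H+1}$ with $0<\alpha\le1/(24L)$, then*
$$e_{r+1}\le\frac{12(d_r-d_{r+1})}{\alpha(H+2)}+96\alpha\sigma^2.$$

**Lemma 3.** *Let $N\ge2500\kappa$. There are steps $h_0,\dots,h_{N-1}\in(0,\frac1{200L}]$ and a probability vector $(w_j)_{j<N}$, depending only on $N,L,\mu$, with the following property. If nonnegative numbers satisfy*
$$d_{j+1}\le(1-\mu h_j/2)d_j-h_je_j+Ph_j^2+Qh_j^3\qquad(0\le j<N),$$
*then*
$$\mu d_N+\sum_jw_je_j\lesssim\mu d_0e^{-cN/\kappa}+\frac P{\mu N}+\frac Q{\mu^2N^2}.$$

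The other lemmas give the lower bound. They show that a schedule either has large variance $V$ or puts little weight on gradients taken inside the tube.

**Lemma 4.** *Suppose that the first coordinate $y$ starts at $0$, and that its stochastic gradient at $(k,t)$ is $\lambda y_{k,t}-\zeta_{k,t}$. Then*
$$\hat y=\frac1K\sum_{k,t}G_{k,t}\zeta_{k,t}.\tag{10}$$
*Consequently, if $D^2\ge\sigma^2/(\mu^2T)$, then $\mathrm{Err}\ge\max\{V,\frac14\}\,\sigma^2/(4\mu KT)$.*

**Lemma 5.** *Let the schedule be admissible.*

*(a) The set $\mathcal T_0\cap I_r$ is a final segment of $I_r$. On it, $\pi_t$ is nondecreasing, lies in $[0,1]$, and satisfies*
$$\lambda\sum_{j\in\mathcal T_0\cap I_r,\ j\le t}\alpha_j\pi_j\le\pi_t.$$

*(b) If $V\le\Pi/400$, then $|\rho_r|\le2$ for all $r$, and $\lambda\sum_{t\notin\mathcal T_0}(g_t)_+\le\frac1{10}$.*

**Lemma 6.** *Under the hypotheses of Theorem 4, instance (9) satisfies Assumptions 1–4. Its minimizer is $(y^*,0)$, with $Y/21\le y^*\le Y/20\le D$. Moreover,*
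$$\partial_yF=\lambda y-\frac{\lambda Y}{20}\phi(y,z),\qquad\nabla_zF=\tilde\ell(y,z)\,z,$$
*for scalar functions with $0\le\phi\le\mathbf 1\{\|z\|<s\}$ and $0\le\tilde\ell\le1.2\,\ell$.*

**Lemma 7.** *Run an admissible schedule on (9), and put $\delta_t=\gamma_t\sigma/s$. There are numbers $q_t\in[0,1]$ such that*
$$\mathbb P(\|z_{k,t}\|<s)\le q_t+\frac1{20R}$$
*for all $k,t$, and such that, for every round $r$ and integer $i\ge0$,*
$$\sum_{t\in J_{r,i}}q_t\min\{\delta_t^2,1\}\le25,\qquad\text{where }J_{r,i}=\{t\in\mathcal T_0\cap I_r:\ 2^{-i-1}<\pi_t\le2^{-i}\}.$$

### A.4 Proofs of the Theorems

#### A.4.1 Proof of Theorem 3

Run $N\ge2500\kappa$ structured rounds with common $n,A$ and $\nu\le K$, starting at mean squared distance $d$ from $x^*$. Take the effective steps and weights from Lemma 3. Lemma 1 and Jensen's inequality give
$$\mathbb Ee(\hat x)\lesssim\mu d\,e^{-cN/\kappa}+\frac{\nu\sigma^2}{\mu KnN}+\frac{\kappa(n-1)\sigma^2}{\mu A^2n^2N^2}.\tag{11}$$
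Theorem 3 is the case of $N=R$ plain rounds. ∎

#### A.4.2 Proof of Theorem 2

If $T<8000\kappa$, take all parameters zero and output $x_0$. Its error is at most $LD^2/2\lesssim LD^2e^{-cT/\kappa}$. From now on let $T\ge8000\kappa$.

**Warm-up.** The first $\lfloor R/2\rfloor$ rounds contain at least $T/3\ge2500\kappa$ steps. Run them without mixing, with the $\alpha_t$ given by Lemma 3. Averaging does not increase a worker's mean squared distance to $x^*$, because the workers are identically distributed. So the recursion of Lemma 2(a) holds across rounds, and the warm-up ends at mean squared distance $d$ with
$$\mu d\lesssim\mu D^2e^{-cT/\kappa}+\frac{\sigma^2}{\mu T}.\tag{12}$$
There remain $N=\lceil R/2\rceil$ rounds. We attain each entry of the minimum separately and then select the best schedule.

**First entry.** Use Lemma 2(b) in every remaining round, with $\alpha=1/(\mu T)$, and average the $N$ resulting global models. Telescoping bounds the error by $24\mu d+96\sigma^2/(\mu T)$, and (12) gives the claim.

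If $R<6000\kappa$, all three entries are bounded below by a constant, so this schedule suffices. Assume now that $R\ge6000\kappa$. Then $N\ge2500\kappa$, and (11) applies.

**Second entry.** Use plain rounds. By (11) and (12), the part of the error involving $\sigma$ is at most a constant times
$$\frac{\sigma^2}{\mu T}\Big(e^{-cR/\kappa}+\frac1K+\frac\kappa R\Big),$$
and $e^{-cR/\kappa}\lesssim\kappa/R$.

**Third entry.** If $H\le p^{-2}$, use single-step rounds. The last term of (11) vanishes, and the middle term is $O(H\sigma^2/(\mu KT))$.

Suppose that $H>p^{-2}$, so that $H\ge5$. If $K<16/p^2$, the third entry exceeds $1/16$, and the first schedule suffices. Otherwise use reflected rounds, for which (2) gives $\nu\le16/p^2\le K$. The last two terms of (11) are then at most a constant times
$$\frac{\sigma^2}{p^2\mu KT}+\frac{\sigma^2}{\mu KT}\cdot\frac\kappa R\lesssim\frac{\sigma^2}{p^2\mu KT}.$$
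For both kinds of round, (12) bounds the first term of (11) as required.

**Admissibility and monotonicity.** All steps have $\gamma_t\le1/(50L)$. Rounds without mixing have $\theta_r=\prod_t(1-\lambda\alpha_t)\in(0,1)$. In a structured round, the first $n$ steps have $0<\pi_t\le A$. So (3) and (7) give $0<1-\theta_r\le2\lambda h<1$.

**Positivity.** Add $\varepsilon\in(0,1]$ to every $\gamma_t$ and $\beta_t$, and run both schedules with the same coins and samples. We have $\|\nabla f(x,\xi)\|\le L\|x-x^*\|+\|\nabla f(x^*,\xi)\|$, and the gradients are Lipschitz. Induction on $t$ therefore bounds, in root mean square,

- the distance of every iterate from $x^*$ by $C'(D+\sigma/L)$, and
- the distance between the two runs by $C'\varepsilon(D+\sigma/L)$,

where $C'$ depends only on $L$ and the schedule.

Smoothness and (4) give $e(x')\le2e(x)+L\|x'-x\|^2$. A small enough $\varepsilon$, independent of $D$ and $\sigma$, thus preserves the bound up to a constant. It also preserves admissibility and $\theta_r\in(0,1)$. The perturbed all-zero schedule has no overshoot, so it is monotone by (7) and Lemma 5(a). Now $\alpha_t=(1-p)\gamma_t$ and $\eta_t=p\beta_t/\alpha_t$ are positive and finite. ∎

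#### A.4.3 Proof of Theorem 4

Lemma 4 supplies the term $\sigma^2/(\mu KT)$. Let
$$i_*=\lceil\log_2(20R)\rceil,\qquad V_0=\min\Big\{\frac H{2500\,i_*},\frac\Pi{400}\Big\}.$$
If $V>V_0$, Lemma 4 proves the theorem. Assume that $V\le V_0$, and run the schedule on (9).

By Lemma 6, identity (10) holds with $\zeta_{k,t}=\frac{\lambda Y}{20}\phi(x_{k,t})$. This variable depends only on randomness before time $t$, so it is independent of $G_{k,t}$. Since $0\le\phi\le\mathbf 1\{\|z\|<s\}$, Lemma 7 gives
$$\frac{20}Y\mathbb E\hat y=\lambda\sum_tg_t\,\mathbb E\phi(x_{1,t})\le\lambda\sum_{t\notin\mathcal T_0}(g_t)_++\frac\lambda{20R}\sum_{t\in\mathcal T_0}|g_t|+\lambda\sum_{t\in\mathcal T_0}q_t|g_t|.$$
The first term is at most $\frac1{10}$ by Lemma 5(b). On $\mathcal T_0$ we have $|g_t|\le2\alpha_t\pi_t$, so the second term is at most $\frac1{10}$ by Lemma 5(a). We split the third term into three groups of times.

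*Times with $\pi_t\le2^{-i_*}$.* These form an initial segment of each $\mathcal T_0\cap I_r$. By Lemma 5(a), they contribute at most $2R\cdot2^{-i_*}\le\frac1{10}$.

*Other times with $\delta_t\le1$.* Within one set $J_{r,i}$, Cauchy–Schwarz and Lemma 7 give $\sum q_t\delta_t\le5\sqrt H$ for these times. Also $|g_t|\le2\cdot2^{-i}\delta_ts/\sigma$ there. Their total contribution is at most
$$\lambda R\sum_{i\ge0}2\cdot2^{-i}\cdot\frac{5\sqrt H\,s}\sigma=\frac{20\lambda R\sqrt H\,s}\sigma=\frac1{10}.$$

*Other times with $\delta_t>1$.* Lemma 7 gives $\sum q_t^2\le\sum q_t\le25Ri_*$ for these times. Also $\lambda^2\sum_tg_t^2\le V/T$. By Cauchy–Schwarz, they contribute at most $5\sqrt{Vi_*/H}\le\frac1{10}$.

The five bounds add up to $\frac12$, so $\mathbb E\hat y\le Y/40$. Since $y^*\ge Y/21$, we have $y^*-\mathbb E\hat y\ge Y/45$. Strong convexity and Jensen's inequality give
$$\mathbb Ee(\hat x)\ge\frac\mu2\Big(\frac Y{45}\Big)^2=\frac\Delta{8100},$$
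and (8) completes the proof. When no step overshoots, neither this argument nor Lemmas 4–7 use $p>0$. This gives the statement for ordinary Local SGD. ∎

#### A.4.4 Proof of Theorem 1

For large enough $C$, the hypotheses give $LD^2e^{-cT/\kappa}\le\sigma^2/(\mu KT)$ and $e^{-cR/\kappa}\le1/K$. Theorem 2 then yields the upper bound. The hypotheses also give $\kappa/R\le1$ and $H/\ln(2R)\ge p^{-2}$. Monotone schedules have $\Pi\ge p^{-2}$, so Theorem 4 yields the lower bound. ∎

### A.5 Proofs of the Main Technical Lemmas

#### A.5.1 Proof of Lemma 1

Condition on $x_r=x$, and write $e=e(x)$ and $d=\|x-x^*\|^2$. Let $u_0=0,u_1,\dots,u_n$ be one worker's displacements, and let $U_t=\max_{j\le t}\mathbb E\|u_j\|^2$.

**Size of the displacements.** Since $\beta_t\in[0,1]$ and $1/(1-p)\le2$,
$$\mathbb E[\|u_{t+1}\|^2\mid u_t]\le\|u_t\|^2-2\alpha\langle u_t,\nabla F(x+u_t)\rangle+2\alpha^2\mathbb E_\xi\|\nabla f(x+u_t,\xi)\|^2.$$
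By (4) and (5), the last term is at most
$$4\alpha^2L\langle u_t,\nabla F(x+u_t)-\nabla F(x)\rangle+4\alpha^2(4Le+2\sigma^2).$$
This inner product is nonnegative, and $4\alpha^2L\le2\alpha$ by (3). Therefore
$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-2\alpha\langle\mathbb Eu_t,\nabla F(x)\rangle+4\alpha^2(4Le+2\sigma^2).$$
Summing and using (4) gives $U_t\le2\alpha t\sqrt{2LeU_t}+4\alpha^2t(4Le+2\sigma^2)$. The first term is at most $U_t/2+4\alpha^2t^2Le$. Hence $U_t\le40\alpha^2t^2Le+16\alpha^2t\sigma^2$. By (3) and $A\ge1$,
$$A^2U_n\le160h^2Le+\frac{64h^2\sigma^2}n,\qquad U_{n-1}\le160h^2Le+\frac{64h^2(n-1)\sigma^2}{A^2n^2}.\tag{13}$$

**Progress of the round.** The increment $x_{r+1}-x$ is the average of $K$ independent copies of $Mu_n$. Its variance is at most $\nu A^2U_n/K$. Since $\mathbb Eu_{t+1}=(1-p\beta_t)\mathbb Eu_t-\alpha\mathbb E\nabla F(x+u_t)$, its mean is
$$\bar u=-A\alpha\sum_{t<n}\tau_t\,\mathbb E\nabla F(x+u_t).$$
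The coefficients $A\alpha\tau_t$ are positive and sum to $h$. So (6), (4) and smoothness give
$$2\langle x-x^*,\bar u\rangle\le-2he-\frac{\mu h}2d+2hLU_{n-1},\qquad\|\bar u\|^2\le h^2(4Le+2L^2U_{n-1}).$$
Consequently,
$$\mathbb E\|x_{r+1}-x^*\|^2\le\Big(1-\frac{\mu h}2\Big)d-2he+4h^2Le+3hLU_{n-1}+\frac\nu KA^2U_n.$$
Substitute (13). Since $\nu\le K$ and $hL\le1/200$, the coefficient of $e$ is at most $h(-2+164hL+480h^2L^2)\le-h$. The terms in $\sigma^2$ are those of the lemma. Finally take the expectation over $x$. ∎

#### A.5.2 Proof of Lemma 2

Write $\epsilon_t=\mathbb Ee(v_t)$. For any point $v$ determined before step $t$, (4) gives
$$\mathbb E\|v_{t+1}-v\|^2\le\mathbb E\|v_t-v\|^2-2\alpha_t\mathbb E\langle\nabla F(v_t),v_t-v\rangle+2\alpha_t^2(4L\epsilon_t+2\sigma^2).\tag{14}$$
Taking $v=x^*$ and using strong convexity proves (a).

For (b), append a step $t=H$ with $\alpha_H=\alpha/(H+1)$, for the analysis only. Let
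$$B_j=\sum_{t=j}^H\alpha_t,\qquad\bar\epsilon_j=\frac1{B_j}\sum_{t=j}^H\alpha_t\epsilon_t.$$
Sum (14) over $t\ge j$ with $v=v_j$. Convexity and $\alpha_t\le\alpha_j$ give $\bar\epsilon_j-\epsilon_j\le\alpha_j(4L\bar\epsilon_j+2\sigma^2)$. For $j<H$, direct computation gives
$$\bar\epsilon_{j+1}-\bar\epsilon_j=\frac{\alpha_j}{B_{j+1}}(\bar\epsilon_j-\epsilon_j),\qquad\frac{\alpha_j^2}{B_{j+1}}=\frac{2\alpha}{H+1}\cdot\frac{H+1-j}{H-j}\le\frac{4\alpha}{H+1}.$$
Iterating,
$$\epsilon_H=\bar\epsilon_H\le\exp(16\alpha L)(\bar\epsilon_0+8\alpha\sigma^2)\le2\bar\epsilon_0+16\alpha\sigma^2.$$

Next, $B_0=\alpha(H+2)/2$ and $\alpha_H/B_0\le\frac13$. Sum (a) over $t<H$ and use $d_{r+1}\le\mathbb E\|v_H-x^*\|^2$ to obtain
$$\bar\epsilon_0\le\frac{2(d_r-d_{r+1})}{\alpha(H+2)}+8\alpha\sigma^2+\frac{\epsilon_H}3.$$
The last two displays give the claimed bound for $\epsilon_H$, and $e_{r+1}\le\epsilon_H$ by Jensen's inequality. ∎

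#### A.5.3 Proof of Lemma 3

For the first $N_1=\lfloor N/2\rfloor$ steps, use $\bar h=1/(200L)$ and weight zero. Then
$$d_{N_1}\le e^{-N_1/(400\kappa)}d_0+\frac2\mu(P\bar h+Q\bar h^2).\tag{15}$$
Let $i_0=\lceil1200\kappa\rceil\le N/2$ and $i_1=i_0+\lceil N/2\rceil$. Relabel the remaining steps $i=i_0+1,\dots,i_1$. Step $i$ takes $\tilde d_{i-1}$ to $\tilde d_i$ and has error term $\tilde e_i$.

Use the step $6/(\mu i)\le\bar h$, and write $(i)_3=i(i-1)(i-2)$. Multiplying the recursion by $(i)_3$ gives
$$(i)_3\tilde d_i+\frac6\mu(i-1)(i-2)\tilde e_i\le(i-1)_3\tilde d_{i-1}+\frac{36Pi}{\mu^2}+\frac{216Q}{\mu^3}.$$
Take weights proportional to $(i-1)(i-2)$. These numbers sum to $\frac13((i_1)_3-(i_0)_3)\ge\frac14(i_1)_3$, because $i_1\ge2i_0$. Since $N/2\le i_1\le N+1$, telescoping yields
$$\mu d_N+\sum_jw_je_j\lesssim\mu\Big(\frac{i_0}N\Big)^3d_{N_1}+\frac P{\mu N}+\frac Q{\mu^2N^2}.$$
Insert (15), and use $i_0\le N$ and $i_0\bar h\le7/\mu$. ∎

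#### A.5.4 Proof of Lemma 4

For $t\in I_r$, the first coordinate obeys
$$y_{k,t+1}=m_{k,t}y_{k,t}+\beta_tb_{k,t}y_r+\gamma_t(1-b_{k,t})\zeta_{k,t}.$$
Unrolling one round and averaging gives
$$y_{r+1}=\Theta_ry_r+\frac1K\sum_k\sum_{t\in I_r}\gamma_t(1-b_{k,t})\Big(\prod_{j\in I_r,\,j>t}m_{k,j}\Big)\zeta_{k,t}.$$
Unrolling over rounds gives (10).

Now take the one-dimensional loss $f(y,\xi)=\frac\lambda2(y-D)^2-\xi y$, with $\xi$ uniform on $\{\pm\sigma\}$. It satisfies Assumptions 1–4 for the values $\kappa\ge4$ under consideration. Here $\zeta_{k,t}=\lambda D+\xi_{k,t}$. The samples are independent of all the $G_{k,t}$, so
$$\mathbb Ee(\hat y)=\mu\,\mathbb E(\hat y-D)^2\ge\mu D^2\Big(1-\lambda\sum_tg_t\Big)^2+\frac{\sigma^2V}{4\mu KT}.$$
This proves the claim if $V\ge\frac14$. Otherwise Cauchy–Schwarz gives $|\lambda\sum_tg_t|\le\sqrt V<\frac12$. The first term is then at least $\mu D^2/4\ge\sigma^2/(4\mu T)$. ∎

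#### A.5.5 Proof of Lemma 5

(a) The set $\mathcal T_0\cap I_r$ starts at the last overshooting time of the round, or at the first time of the round if there is none. Call this time $t_0$. For $j>t_0$ we have $\bar m_j\in[0,1]$, and
$$\pi_j-\pi_{j-1}=(p\beta_j+\lambda\alpha_j)\pi_j\ge\lambda\alpha_j\pi_j\ge0.$$
Admissibility gives $\lambda\alpha_{t_0}\pi_{t_0}\le\pi_{t_0}$. Summing proves (a).

(b) Admissibility makes $m_{k,j}\ge0$ whenever $b_{k,j}=0$. So if step $j$ overshoots, then
$$|\bar m_j|\le\mathbb E\big[|m_{k,j}|\,b_{k,j}\big]\le\sqrt{p\,\mathbb Em_{k,j}^2}.$$
Apply this to the overshooting factors of $G_{1,t}$, and Jensen's inequality to the others. We get $g_t^2\le p^i\,\mathbb EG_{1,t}^2$ for $t\in\mathcal T_i$, $i=1,2$. By Cauchy–Schwarz,
$$\lambda\sum_{t\in\mathcal T_1}|g_t|\le\sqrt{pV},\qquad\lambda\sum_{t\in\mathcal T_2}|g_t|\le p\sqrt V.\tag{16}$$
Let $\theta_r^0=1-\lambda\sum_{t\in\mathcal T_0\cap I_r}\alpha_t\pi_t$. By (a), $\theta_r^0\in[0,1]$.

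*No overshoot.* Every time lies in $\mathcal T_0$, so $\theta_r=\theta_r^0$ and $\rho_r\in[0,1]$.

*Monotone schedule.* Here $\theta_r\in[0,1]$, so again $\rho_r\in[0,1]$. On $\mathcal T_1$ we have $\pi_t\le0$ and hence $g_t\le0$. By (16), the set $\mathcal T_2$ contributes at most $p\sqrt V\le\frac1{20}$.

*General schedule.* Now $pV\le\frac1{400}$, so (16) gives $\lambda\sum_{t\notin\mathcal T_0}|g_t|\le\frac1{10}$. By (7),
$$\rho_r=w_r+\theta_r^0\rho_{r+1}-\lambda\sum_{t\in I_r\setminus\mathcal T_0}g_t.$$
Unrolling gives $|\rho_r|\le1+\frac1{10}$. ∎

#### A.5.6 Proof of Lemma 6

The function $\chi(v,Z)=\tanh(v)(1-\|Z\|^2)_+^2$ is continuously differentiable. Off the sphere $\|Z\|=1$, the $vv$, $ZZ$ and $vZ$ blocks of its Hessian have norms at most $1$, $8$ and $2$. Hence $\nabla\chi$ is $10$-Lipschitz.

In the coordinates $(v,Z)=(y/Y,z/s)$, we have $F/\Delta=\frac12(v^2+\|Z\|^2)-\chi/20$. This function is $\frac12$-strongly convex and $\frac32$-smooth. Since $\kappa\ge4$, we have $2\mu=\lambda\le\ell\le L/2$. So $F$ is $\mu$-strongly convex and $L$-smooth in the original coordinates. The samples add a centered linear term whose gradient has norm $\sigma$, so all four assumptions hold.

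Differentiation gives the stated gradients, with
$$\phi=\operatorname{sech}^2(v)(1-\|Z\|^2)_+^2,\qquad\tilde\ell=\ell\Big(1+\tfrac15\tanh(v)(1-\|Z\|^2)_+\Big).$$
The gradient vanishes when $z=0$ and $v=\frac1{20}\operatorname{sech}^2v$. This root lies in $[\frac1{21},\frac1{20}]$. Finally, (8) gives $Y^2\le\sigma^2/(\mu^2T)\le D^2$. ∎

#### A.5.7 Proof of Lemma 7

Let $\mathcal E$ be the event that the $KT$ samples have their nonzero entries in distinct positions. Its complement has probability at most $(KT)^2/d'=1/(20R)$. Condition on $\mathcal E$. This event involves only the samples, so each coin remains independent of everything that precedes it.

Fix a worker $k$ and a round $r$. Let $S_t$ be the norm of $z_{k,t}$ restricted to the positions of this worker's samples in this round. Set $q_t=\mathbb P(S_t<s\mid\mathcal E)$, which by symmetry does not depend on $k$. Since $\|z_{k,t}\|\ge S_t$, the first claim follows.

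By Lemma 6, $\nabla_zF$ is a scalar multiple of $z$. So a coordinate is zero in every model until its sample is used. In particular, the global model $z_r$ vanishes on the positions that define $S_t$. It follows that
$$S_{t+1}^2=\begin{cases}(1-\beta_t)^2S_t^2&\text{if }b_{k,t}=1,\\(1-\gamma_t\tilde\ell)^2S_t^2+\gamma_t^2\sigma^2&\text{if }b_{k,t}=0.\end{cases}$$
At the end of the round, $S_{t+1}$ is taken before averaging.

Let $\Psi_t=\min\{S_t^2/s^2,2\}$ and $\omega=\ell s/\sigma\le1/(200\sqrt H)$. Note that $\gamma_t\ell=\delta_t\omega$.

On a mixing step, $\Psi_{t+1}\ge(1-2\beta_t)\Psi_t\ge\Psi_t-4\beta_t$. On a gradient step,
$$S_{t+1}^2/s^2\ge(1-\gamma_t\tilde\ell)^2\Psi_t+\delta_t^2\ge\Psi_t-5\delta_t\omega+\delta_t^2\ge\Psi_t+\tfrac12\delta_t^2-13\omega^2.$$
Since $\Psi_t<1$ when $S_t<s$, truncating at $2$ gives
$$\Psi_{t+1}\ge\Psi_t+\tfrac12\mathbf 1\{S_t<s\}\min\{\delta_t^2,1\}-13\omega^2.$$
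Average over the coin and use $1-p\ge\frac12$:
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal E]\ge\tfrac14q_t\min\{\delta_t^2,1\}-13\omega^2-4p\beta_t.$$
We have $0\le\Psi_t\le2$ and $13H\omega^2\le1$. Summing over any interval $J\subseteq I_r$ therefore gives
$$\sum_{t\in J}q_t\min\{\delta_t^2,1\}\le12+16\sum_{t\in J}p\beta_t.\tag{17}$$

By Lemma 5(a), a nonempty $J_{r,i}$ is an interval $\{t_1,\dots,t_2\}$. Let $J=\{t_1+1,\dots,t_2\}$. Then
$$\frac12<\frac{\pi_{t_1}}{\pi_{t_2}}=\prod_{t\in J}\bar m_t\le\exp\Big(-\sum_{t\in J}p\beta_t\Big),$$
so $\sum_{t\in J}p\beta_t\le\ln2$. The time $t_1$ contributes at most $1$. By (17), the sum over $J_{r,i}$ is at most $13+16\ln2<25$. ∎
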